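\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\fracn}{\tfrac1n}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Rates of $\{\ell_1,\ell_2,\ell_\infty\}$-Regularization
in Errors-in-variables Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belloni, Rosenbaum and Tsybakov obtained rates of convergence for two estimators of a sparse
regression vector when the design is observed with noise. Both estimators solve a conic program
with two auxiliary variables. We give one short, self-contained proof of their bounds for both.
The auxiliary variables can be minimized out explicitly, and one comparison with the true
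parameter then replaces three separate estimates. On the probabilistic side, we keep the residual
at the true parameter in one piece, so that two applications of a scalar inequality replace seven
deviation bounds. The rates are unchanged and hold with slightly higher probability.
\end{abstract}

\section{Introduction}

In linear regression with errors in variables, one observes $y\in\R^n$ and an $n\times p$ matrix
$Z$ given by
\[
y=X\theta^*+\xi,\qquad Z=X+W,
\]
where the design $X$ is hidden and $\xi$, $W$ are noises. The target $\theta^*$ lies in a known set
$\Theta\subset\R^p$ and has at most $s$ non-zero coordinates, while $p$ may far exceed $n$.

Rosenbaum and Tsybakov \cite{RT1} adapted the Dantzig selector \cite{CT} to this model. Their
Matrix Uncertainty (MU) selector minimizes $|\theta|_1$ subject to
$|\fracn Z^T(y-Z\theta)|_\infty\le\mu|\theta|_1+\tau$. Its compensated version \cite{RT2} puts the
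same constraint on
\[
S(\theta)=\fracn Z^T(y-Z\theta)+\widehat D\theta,
\]
where the diagonal matrix $\widehat D$ estimates the variances of the design noise. Its $\ell_q$
error is of order $s^{1/q}\sqrt{(\log p)/n}\,(|\theta^*|_1+1)$. The conic estimator of
\cite{BRT1} improves $|\theta^*|_1$ to $|\theta^*|_2$ when $\widehat D$ has accuracy
$\sqrt{(\log p)/n}$.

To allow for a cruder $\widehat D$, or for none, Belloni, Rosenbaum and Tsybakov \cite{BRT2}
introduced the program
\begin{equation}\label{P}
\min_{\theta,t,u}\big\{|\theta|_1+\lambda t+\nu u:\ \theta\in\Theta,\
|S(\theta)|_\infty\le\mu t+\beta u+\tau,\ |\theta|_2\le t,\ |\theta|_\infty\le u\big\},
\end{equation}
where $\lambda,\nu>0$. Throughout, $\hat\theta$ is the first component of an arbitrary solution.
They showed, under conditions recalled below, that with high probability
\[
|\hat\theta-\theta^*|_q\le Cs^{1/q}\Big\{\sqrt{\frac{\log p}{n}}\,(|\theta^*|_2+1)
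+b\,|\theta^*|_\infty\Big\}.
\]
In their Theorem~1, $\widehat D=0$ and $b$ is the square of a bound on the entries of $W$. In their
Theorem~2, $b$ is the accuracy of $\widehat D$. The proofs rest on seven deviation bounds imported
from \cite{RT2,BRT1}. They derive a cone condition, bound the optimal $t$ and the optimal $u$, and
then expand $X^TX(\hat\theta-\theta^*)$ term by term. This is done once for each estimator. The
later analysis of a self-normalized variant in \cite{BCKRT} follows the same plan.

The aim of this note is a simpler proof of all three theorems of \cite{BRT2}. It comes from two
observations. First, for fixed $\theta$, the minimum over $(t,u)$ in \eqref{P} is explicit. Hence
$\hat\theta$ minimizes a norm plus a hinge loss, and the optimal $t$ and $u$ never have to be
estimated. Second, the residual $y-Z\theta^*$ is itself a vector of independent sub-gaussian
variables, so $Z^T(y-Z\theta^*)$ can be compared directly with its mean. There is then no need to
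separate $\xi$ from $W\theta^*$, or to split $W^TW$ into diagonal and off-diagonal parts, and one
argument covers both estimators.

The tools themselves are not new. Exact penalties are classical in optimization. Sup-norm penalties
for sparse recovery are studied in \cite{JN}, and the scale variable of the STIV estimator of
\cite{GT} can be eliminated in a similar way. The cone argument goes back to \cite{CT,BiRT}, and
the sensitivities to \cite{GT}. The identity for $S(\theta^*)-S(\hat\theta)$ used below appears in
the proof of Theorem~3 of \cite{RT2}. Basing the analysis on one deviation bound at $\theta^*$ and
one for the corrected Gram matrix follows \cite{LW}; see also \cite{RZ}. The final absorption step
is that of \cite{BRT2}.

Section~\ref{sec:prelim} gives the setting and the stochastic bounds. The main theorem is proved in
Section~\ref{sec:first}, and Section~\ref{sec:second} deduces the results for the compensated
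estimator. The scalar inequality is proved in the appendix. No result of the cited papers is used
in the proofs of our theorems.

\section{Notation, assumptions, and preliminary lemmas}\label{sec:prelim}

\subsection{Notation}

We write $|\cdot|_q$ for the $\ell_q$-norm, taken entrywise for matrices, and $x_+=\max(x,0)$. The
vector $v_J$ is obtained from $v$ by setting the coordinates outside $J$ to zero. A random variable
$U$ is \emph{$\gamma$-sub-gaussian} if $\E e^{zU}\le e^{\gamma^2z^2/2}$ for all real $z$. A random
vector is $\gamma$-sub-gaussian if its inner product with every unit vector is. We put
$a=1+\lambda+\nu$ and $s^{1/\infty}=1$.

\subsection{Design matrix}

\begin{itemize}
\item[(A1)] \emph{$X$ is non-random.}
\end{itemize}
Let $\Psi=\fracn X^TX$ and $m_2=\max_j\Psi_{jj}=|\Psi|_\infty$. With
$C_J=\{v\in\R^p:|v_{J^c}|_1\le a|v_J|_1\}$, the \emph{$\ell_q$-sensitivity} is
\[
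\kappa_q=\kappa_q(s,a)=\min\{|\Psi v|_\infty:\ |J|\le s,\ v\in C_J,\ |v|_q=1\}.
\]
Taking for $v$ a coordinate vector shows that $\kappa_1\le m_2$. For $v\in C_J$ with $|J|\le s$,
the definition and H\"older's inequality give
\begin{equation}\label{sens}
\kappa_q|v|_q\le|\Psi v|_\infty,\qquad \fracn|Xv|_2^2\le|\Psi v|_\infty|v|_1 .
\end{equation}

\subsection{Disturbances}

\begin{itemize}
\item[(A2)] \emph{$\xi_1,\dots,\xi_n$ are independent, centered and $\sigma$-sub-gaussian.}
\item[(A3)] \emph{$W$ is independent of $\xi$. Its rows are independent, centered and
$\sigma_*$-sub-gaussian, and $\E W_{ij}W_{ik}=0$ for $j\ne k$.}
\end{itemize}
Thus $D=\fracn\E W^TW$ is diagonal. The last condition in (A3) is not displayed in the December
2014 version of \cite{BRT2}, but it is used there: it is a hypothesis of the imported deviation
bounds (see Assumption~N in \cite{RT2} and (A3) in \cite{BRT1}). Remark~\ref{rem:corr} shows that
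the main theorem is false without it.

\subsection{Bounds on the stochastic error terms}

Fix $0<\e<1$ and set $r=\sqrt{2\log(2p/\e)/n}$. The thresholds of \cite{BRT2} are
\begin{equation}\label{tuning}
\mu=\sigma_*\sqrt{m_2}\,r+\max(\gamma_2r,\,r^2/t_2),\qquad
\tau=\sigma\sqrt{m_2}\,r+\max(\gamma_0r,\,r^2/t_0),
\end{equation}
where $\gamma_0,t_0,\gamma_2,t_2$ are unspecified positive constants depending on
$\sigma,\sigma_*$. We take any values with
\begin{equation}\label{const}
\min(\gamma_2,1/t_2)\ge4\sigma_*^2,\qquad \min(\gamma_0,1/t_0)\ge4\sigma\sigma_*;
\end{equation}
other values are discussed in Remark~\ref{rem:const}. The positive constants $C,C_0,c_0,c_1$ below
depend only on these four numbers, on $m_2,\sigma,\sigma_*,\lambda,\nu$, and on the constant $c$ in
the sensitivity condition.

\begin{lemma}\label{lem:stoch}
Under (A1)--(A3), the following two bounds hold together with probability at least $1-3\e$:
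\begin{align}
\big|\fracn Z^T(y-Z\theta^*)+D\theta^*\big|_\infty&\le\mu|\theta^*|_2+\tau,\label{score}\\
\big|\fracn Z^TZ-D-\Psi\big|_\infty&\le3\mu.\label{gram}
\end{align}
\end{lemma}

\begin{proof}
The coordinates of $V=y-Z\theta^*=\xi-W\theta^*$ are
$(\sigma+\sigma_*|\theta^*|_2)$-sub-gaussian, and $\fracn\E W^TV=-D\theta^*$. For each $j$, apply
Lemma~\ref{lem:scalar} of the appendix to $(x_i,U_i,V_i)=(X_{ij},W_{ij},V_i)$ with $\rho=r$. By
\eqref{const}, this gives \eqref{score} outside an event of probability at most
$4pe^{-nr^2/2}=2\e$.

The matrix in \eqref{gram} is the symmetric part of $\fracn(2X+W)^TW-D$. For each $(j,k)$, apply
the same lemma to $(2X_{ij},W_{ij},W_{ik})$ with $\rho=\sqrt2\,r$. All entries are then at most
$2\sqrt2\,\sigma_*\sqrt{m_2}\,r+8\sigma_*^2\max(r,r^2)\le3\mu$ in absolute value, outside an event
of probability at most $4p^2e^{-nr^2}=\e^2$.
\end{proof}

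\subsection{Elimination of the auxiliary variables}

Define
\[
N(\theta)=|\theta|_1+\lambda|\theta|_2+\nu|\theta|_\infty,\qquad
R(\theta)=\mu|\theta|_2+\beta|\theta|_\infty+\tau,\qquad h=\max(\mu/\lambda,\beta/\nu).
\]
The norm $N$ satisfies $|\theta|_1\le N(\theta)\le a|\theta|_1$.

\begin{lemma}\label{lem:pen}
The estimator $\hat\theta$ minimizes over $\Theta$ the function
\[
F(\theta)=N(\theta)+h^{-1}\big(|S(\theta)|_\infty-R(\theta)\big)_+ .
\]
\end{lemma}

\begin{proof}
Fix $\theta$ and write $t=|\theta|_2+t'$, $u=|\theta|_\infty+u'$. Then \eqref{P} minimizes
$N(\theta)+\lambda t'+\nu u'$ over $t',u'\ge0$ subject to
$\mu t'+\beta u'\ge|S(\theta)|_\infty-R(\theta)$. We have
$\mu t'+\beta u'\le h(\lambda t'+\nu u')$, with equality if only the variable that attains the
maximum in $h$ is non-zero. So the minimum is $F(\theta)$.
\end{proof}

\section{$\{\ell_1,\ell_2,\ell_\infty\}$-MU selector}\label{sec:first}

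The first estimator of \cite{BRT2} uses no estimate of $D$, only a bound on the design noise:
\begin{itemize}
\item[(A4)] \emph{$|W|_\infty\le\bar\delta$ with probability one.}
\end{itemize}
It is defined by \eqref{P} and \eqref{tuning} with $\widehat D=0$ and $\beta=\bar\delta^2$. To state
the rates, we write, for a given $b\ge0$,
\[
B_1=r(|\theta^*|_1+1)+b|\theta^*|_1,\qquad B_2=r(|\theta^*|_2+1)+b|\theta^*|_\infty .
\]

\begin{theorem}[{\cite[Theorem 1]{BRT2}}]\label{th:main}
Assume (A1)--(A4), and let $\theta^*\in\Theta$ be $s$-sparse. Let $1\le q\le\infty$, suppose that
$\kappa_q\ge cs^{-1/q}$ with $c>0$, and put $b=\bar\delta^2$. On an event of probability at least
$1-3\e$, the $\{\ell_1,\ell_2,\ell_\infty\}$-MU selector satisfies
\begin{equation}\label{r1}
|\hat\theta-\theta^*|_q\le Cs^{1/q}B_1 .
\end{equation}
If moreover $r+b\le c_0\kappa_1$ for a sufficiently small constant $c_0$, then on the same event
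\begin{equation}\label{r2}
|\hat\theta-\theta^*|_q\le Cs^{1/q}B_2,
\end{equation}
and, when these hypotheses hold for $q=1$,
\begin{equation}\label{r3}
\fracn|X(\hat\theta-\theta^*)|_2^2\le CsB_2^2 .
\end{equation}
\end{theorem}

In \cite{BRT2} the probability is $1-7\e$, and the smallness condition has $\sqrt{\log(p/\e)/n}$ in
place of $r$. These two quantities are within a factor of $2$ for $\e\le1/2$, and for larger $\e$
nothing is claimed.

\begin{proof}
We keep $\widehat D$ in the notation, because the argument uses only that
\begin{equation}\label{H}
|\widehat D-D|_\infty\le b\le\beta\le b+C\max(r,r^2).
\end{equation}
This holds here since $0\le D_{jj}\le\bar\delta^2$. Let $\Delta=\hat\theta-\theta^*$, let $J$ be
the support of $\theta^*$, and suppose that \eqref{score} and \eqref{gram} hold.

\medskip\noindent\emph{Step 1: comparison with $\theta^*$.}
Since $\widehat D-D$ is diagonal, \eqref{score} and \eqref{H} give
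$|S(\theta^*)|_\infty\le R(\theta^*)$. Thus $F(\hat\theta)\le F(\theta^*)=N(\theta^*)$ by
Lemma~\ref{lem:pen}, and so
\begin{equation}\label{basic}
0\le h^{-1}\big(|S(\hat\theta)|_\infty-R(\hat\theta)\big)_+\le N(\theta^*)-N(\hat\theta)
\le a|\Delta_J|_1-|\Delta_{J^c}|_1 .
\end{equation}
The last inequality holds because $N(\theta^*)\le N(\hat\theta_J)+a|\Delta_J|_1$ and
$N(\hat\theta)\ge N(\hat\theta_J)+|\Delta_{J^c}|_1$. From \eqref{basic} we read off
\[
\Delta\in C_J,\qquad |\Delta|_1\le N(\hat\theta)+|\theta^*|_1\le(1+a)|\theta^*|_1,\qquad
|S(\hat\theta)|_\infty\le R(\hat\theta)+ah|\Delta|_1 .
\]
Now $S(\theta^*)-S(\hat\theta)=(\fracn Z^TZ-\widehat D)\Delta$, and by \eqref{gram} and \eqref{H}
this matrix is entrywise within $3\mu+\beta$ of $\Psi$. As
$R(\hat\theta)\le R(\theta^*)+(\mu+\beta)|\Delta|_1$, we obtain
\begin{equation}\label{master}
|\Psi\Delta|_\infty\le2R(\theta^*)+(4\mu+2\beta+ah)|\Delta|_1 .
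\end{equation}

\noindent\emph{Step 2: the rates.}
If $r\le1$, then $\mu,\tau\le Cr$ and $\beta\le b+Cr$, so \eqref{master} gives
\begin{equation}\label{master2}
|\Psi\Delta|_\infty\le C_0B_2+C_0(r+b)|\Delta|_1 .
\end{equation}
If $r>1$, we have instead $|\Psi\Delta|_\infty\le m_2|\Delta|_1\le m_2r|\Delta|_1$. In both cases,
$|\Delta|_1\le(1+a)|\theta^*|_1$ yields
\begin{equation}\label{out1}
|\Psi\Delta|_\infty\le CB_1 .
\end{equation}
Next let $c_0=1/\max(2C_0,m_2)$ and suppose that $r+b\le c_0\kappa_1$. Then $r\le1$, because
$\kappa_1\le m_2$. By \eqref{sens}, the last term of \eqref{master2} is at most
$\frac12|\Psi\Delta|_\infty$. Hence
\begin{equation}\label{out2}
|\Psi\Delta|_\infty\le2C_0B_2\qquad\text{if } r+b\le c_0\kappa_1 .
\end{equation}
Inserting \eqref{out1} in \eqref{sens} proves \eqref{r1}, and inserting \eqref{out2} proves
\eqref{r2} and \eqref{r3}.
\end{proof}

Assumption (A4) entered only through $\max_jD_{jj}\le\bar\delta^2$. The theorem therefore also
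holds for unbounded design noise that satisfies (A3) and this variance bound.

\begin{remark}\label{rem:const}
The proof covers any calibration of the constants in \eqref{tuning}. If \eqref{const} is dropped,
\eqref{gram} still holds with probability at least $1-\e^2$, with $C\mu$ in place of $3\mu$. The
bound \eqref{score} served only to ensure that $|S(\theta^*)|_\infty\le R(\theta^*)$. So if the
constants make this inequality true with probability at least $1-\e'$, the conclusions hold with
probability at least $1-\e'-\e^2$. The constants in \cite{BRT2} are chosen so that one can take
$\e'=4\e$.
\end{remark}

\begin{remark}\label{rem:corr}
The condition $\E W_{ij}W_{ik}=0$ cannot simply be omitted. Take $p=s$, $\Theta=\R^p$, $\Psi=I$,
$\xi=0$ and $\theta^*=\one=(1,\dots,1)^T$. Let the rows of $W$ be $\pm\one^T/s$, with independent
fair signs. All other assumptions hold with $\sigma=\sigma_*=c=1$ and $\bar\delta=1/s$, and
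$r+b\le c_0\kappa_1$ if first $s$ and then $n$ are large. For $\theta^0=\frac{s}{s+1}\one$ and
$n\to\infty$,
\[
S(\theta^0)\to\one-\theta^0-s^{-2}\one\one^T\theta^0=0\quad\text{in probability},
\]
while $R(\theta^0)\ge\bar\delta^2/2$. By Lemma~\ref{lem:pen}, with probability tending to one,
$N(\hat\theta)\le F(\theta^0)=\frac{s}{s+1}N(\one)$. Then
$N(\one)/(s+1)\le N(\Delta)\le|\Delta|_\infty N(\one)$, so $|\Delta|_\infty\ge1/(s+1)$. For large
$s$, this contradicts the bound $C/s^2+o(1)$ given by \eqref{r2} with $q=\infty$.
\end{remark}

\section{$\{\ell_1,\ell_2,\ell_\infty\}$-compensated MU selector}\label{sec:second}

For the second estimator of \cite{BRT2}, a pilot estimator of arbitrary accuracy takes the place
of (A4):
\begin{itemize}
\item[(A5)] \emph{The diagonal matrix $\widehat D$ satisfies $|\widehat D-D|_\infty\le b(\e)$ with
probability at least $1-\e$, where $b(\e)>0$.}
\end{itemize}
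The estimator is defined by \eqref{P} and \eqref{tuning} with this $\widehat D$ and
$\beta=b(\e)+\max(\gamma_0r,r^2/t_0)$.

\begin{theorem}[{\cite[Theorems 2 and 3]{BRT2}}]\label{th:comp}
Assume (A1)--(A3) and (A5), and let $\theta^*\in\Theta$ be $s$-sparse. Let $1\le q\le\infty$ and
put $b=b(\e)$. On an event of probability at least $1-4\e$, the
$\{\ell_1,\ell_2,\ell_\infty\}$-compensated MU selector has the following properties.
\begin{itemize}
\item[(i)] If $\kappa_q\ge cs^{-1/q}$ with $c>0$, and $s\le c_1\min(1/r,1/b)$ for a sufficiently
small constant $c_1$, then
\[
|\hat\theta-\theta^*|_q\le Cs^{1/q}B_2,\qquad \fracn|X(\hat\theta-\theta^*)|_2^2\le CsB_2^2 .
\]
\item[(ii)] Without these two conditions, and with the convention $1/0=\infty$,
\[
|\hat\theta-\theta^*|_q\le\frac{CB_1}{\kappa_q},\qquad
\fracn|X(\hat\theta-\theta^*)|_2^2\le C\min\Big\{\frac{B_1^2}{\kappa_1},\,B_1|\theta^*|_1\Big\}.
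\]
\end{itemize}
\end{theorem}

\begin{proof}
The bounds \eqref{score}, \eqref{gram} and \eqref{H} hold together with probability at least
$1-4\e$. On this event, the proof of Theorem~\ref{th:main} gives $\Delta\in C_J$,
$|\Delta|_1\le(1+a)|\theta^*|_1$, \eqref{out1} and \eqref{out2}. Part (ii) follows from the first
three of these and \eqref{sens}.

For (i), every $v\in C_{J'}$ with $|J'|\le s$ satisfies
\[
|v|_1\le(1+a)|v_{J'}|_1\le(1+a)s^{1-1/q}|v|_q\le(1+a)c^{-1}s\,|\Psi v|_\infty .
\]
Hence $\kappa_1\ge c/\{(1+a)s\}$, and $r+b\le2c_1/s\le c_0\kappa_1$ for small $c_1$. It remains to
insert \eqref{out2} in \eqref{sens}.
\end{proof}

In \cite{BRT2} these bounds are stated with probability $1-8\e$. Since \eqref{H} allows $\beta=b$,
the second term in the definition of $\beta$ may be omitted.

\section*{Appendix: Auxiliary lemma}

The following is a standard Hoeffding--Bernstein bound (compare \cite[Chapter 2]{V}). We include
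the usual proof, with explicit constants.

\begin{lemma}\label{lem:scalar}
Let $(U_i,V_i)$, $i=1,\dots,n$, be independent pairs, where $U_i$ is $\alpha$-sub-gaussian and
$V_i$ is $\gamma$-sub-gaussian, with arbitrary dependence within a pair. Let $x_i$ be real numbers
with $\fracn\sum_ix_i^2\le m$. For every $\rho>0$, with probability at least $1-4e^{-n\rho^2/2}$,
\[
\Big|\frac1n\sum_{i=1}^n\big\{(x_i+U_i)V_i-\E U_iV_i\big\}\Big|
\le\gamma\big\{\sqrt m\,\rho+4\alpha\max(\rho,\rho^2)\big\}.
\]
\end{lemma}

\begin{proof}
The average $\fracn\sum_ix_iV_i$ is $\gamma\sqrt{m/n}$-sub-gaussian. By Chernoff's bound, it
exceeds $\gamma\sqrt m\,\rho$ in absolute value with probability at most $2e^{-n\rho^2/2}$.

For the products $U_iV_i$ we may assume $\alpha=\gamma=1$. If $G$ is an independent standard normal
variable, then $\E e^{U_i^2/4}=\E e^{GU_i/\sqrt2}\le\E e^{G^2/4}=\sqrt2$, and likewise for $V_i$.
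Put $Y_i=U_iV_i/4$. Since $|Y_i|\le(U_i^2+V_i^2)/8$, the Cauchy--Schwarz inequality gives
$\E e^{|Y_i|}\le\sqrt2$. Expanding the exponential, we get for $|z|\le1$
\[
\E e^{zY_i}\le1+z\E Y_i+z^2(\E e^{|Y_i|}-1)\le\exp(z\E Y_i+z^2/2).
\]
Take $z=\pm\min(\rho,1)$, so that $|z|\max(\rho,\rho^2)=\rho^2$. By Chernoff's bound,
$|\fracn\sum_i(Y_i-\E Y_i)|$ exceeds $\max(\rho,\rho^2)$ with probability at most
$2e^{-n\rho^2+nz^2/2}\le2e^{-n\rho^2/2}$.
\end{proof}

\end{document}
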